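\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\rmQ}{\mathbf{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Finite-Sample Guarantee for\\ Monte Carlo Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES) learns a policy by averaging the returns of complete episodes. Chen, Ross and Youssef gave an explicit number of episodes after which a synchronous version of MCES outputs an optimal policy with probability at least $1-\delta$, in any undiscounted episodic problem whose policies are all proper. We give a short, elementary proof of their theorem with its stated constants. The episode lengths enter only through a bound on their means, so no tail estimate, truncation or contraction theorem is needed. The same proof lowers the dependence on the confidence level from $\log^3\frac1\delta$ to $\log\frac1\delta$.
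\end{abstract}

\section{Introduction}

Monte Carlo methods in reinforcement learning judge an action by playing episodes to the end and averaging the rewards collected. Monte Carlo Exploring Starts (MCES) alternates this evaluation with greedy policy updates, and explores by starting episodes from every state-action pair \citep{sutton2018}. When rewards are undiscounted and episodes have random length, the returns can be unbounded, which complicates any finite sample analysis.

\citet{cry2024} studied a version of MCES that draws a batch of episodes from each pair between policy updates. Their main theorem says that $\tilde{\gO}(SAK^3\Delta^{-2}\log^3\frac1\delta)$ episodes suffice to find an optimal policy with probability at least $1-\delta$. Here $S$ and $A$ count the non-terminal states and the actions, $K$ bounds a quantile of the episode length, $\Delta$ is a suboptimality gap, and $\tilde{\gO}$ omits logarithms of the problem parameters. Their proof derives a tail bound for the episode length, truncates the episodes and applies Hoeffding's inequality. It then counts policy updates using a contraction theorem in a weighted norm.

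In this paper we prove the same statement (Theorem~\ref{thm:main}) more directly. The main observation is that if all expected returns are at most $H$, then the Bellman equation and the monotonicity of
\[
x\longmapsto e^{-\lambda x}\bigl(1-\lambda(H-x)\bigr),\qquad 0\le x\le H,
\]
bound the moment generating function of a return for both signs of $\lambda$. Multiplying two such bounds shows that $N$ episodes per action rank a worse action above a best one with probability at most $\exp(-N\Delta^2/4H^2)$. The same number $H$ bounds the number of policy updates, through a coordinatewise inequality. Beyond elementary probability, we use only the Bellman equations and the existence of an optimal policy.

\section{Related Work}

MCES can fail to converge when state-action pairs are updated at unequal rates \citep{bt1996,wang2022}. Recently \citet{oliviers2026} gave further counterexamples, along with a rescaling of the learning rates that restores convergence. Almost sure convergence under uniform updates was proved by \citet{tsitsiklis2002} for discounted problems, and by \citet{chen2018} and \citet{liu2021} for stochastic shortest path problems. These results are asymptotic. Sample complexity bounds for other stochastic shortest path algorithms appear in \citet{tarbouriech2021} and \citet{chen2023}.

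The closest work is \citet{cry2024}, to whom the algorithm and Theorem~\ref{thm:main} are due. We know of no other proof of that theorem. We keep their plan of showing that, with high probability, every update is a step of exact policy iteration. For rollouts of fixed length, \citet{fern2006} and \citet{dimitrakakis2008} had already used action gaps to guarantee a correct improvement step.

Our treatment of exact policy iteration adapts the classical discounted argument, as presented by \citet[Sections 5 and 7 of the arXiv version]{scherrer2016}. Letting expected episode lengths take the place of a discount factor is also classical \citep{veinott1969,feinberg2019}.

For $\lambda>0$, our Lemma~\ref{lem:mgf} is a form of the lemma of \citet{khasminskii1959} and of the energy inequality for increasing processes with bounded potential \citep[Chapter VI]{dm1982}. A discrete version is used by \citet[Lemma B.1]{peng2026} to study temporal difference learning. Related comparisons with the exponential law, covering both tails, are known in reliability theory \citep{marshall1972}. We claim no priority for these ideas. Our contribution is to use a two-sided form of this inequality, proved here in a few lines, in place of the whole tail and truncation analysis of MCES.

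\section{Preliminaries}

\subsection{Markov Decision Processes (MDPs)}

We work in the setting of \citet{cry2024}. The MDP has a finite set $\gS'$ of $S$ non-terminal states, an absorbing terminal state $\tilde s$, a finite set $\gA$ of $A$ actions, transition probabilities $p(\cdot\mid s,a)$, and a reward function $r$ with values in $[0,1]$. A policy is a map $\pi:\gS'\to\gA$, and $T^\pi_s$ is the number of steps it takes to reach $\tilde s$ from $s$. Every policy is assumed to be \emph{proper}, meaning that $T^\pi_s<\infty$ almost surely for every $s$.

For $s,s'\in\gS'$ write $r_\pi(s):=r(s,\pi(s))$ and $\rmQ_\pi(s,s'):=p(s'\mid s,\pi(s))$. As for any finite absorbing chain, $\rmQ_\pi^n\to0$ and $\E T_s^\pi<\infty$. Inequalities between vectors are coordinatewise.

\subsection{Value Functions}

The \emph{return} of an episode is the undiscounted sum of its rewards. Let $R^\pi_{s,a}$ be the return when the episode starts at $s$ with action $a$ and follows $\pi$ afterwards. Put $q_\pi(s,a):=\E R^\pi_{s,a}$ and $v_\pi(s):=q_\pi(s,\pi(s))$. Conditioning on the first transition gives the Bellman equations
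\begin{equation}\label{eq:bellman}
q_\pi(s,a)=r(s,a)+\sum_{s'\in\gS'}p(s'\mid s,a)\,v_\pi(s'),
\qquad v_\pi=r_\pi+\rmQ_\pi v_\pi=\sum_{j\ge0}\rmQ_\pi^jr_\pi .
\end{equation}
Since all policies are proper, there is a policy $\pi^\star$ whose value functions $v_\star$ and $q_\star$ satisfy
\begin{equation}\label{eq:optimal}
q_\pi(s,a)\le q_\star(s,a)\le\max_b q_\star(s,b)=v_\star(s)\qquad\text{for all }\pi,s,a
\end{equation}
\citep{bt1991}. A policy $\pi$ is \emph{optimal} if $v_\pi=v_\star$. It is \emph{greedy} for a function $q$ if $\pi(s)$ maximizes $q(s,\cdot)$ at every $s\in\gS'$.

\subsection{Episode Lengths}\label{sec:lengths}

Throughout, $H$ is any number such that
\begin{equation}\label{eq:H}
\E T^\pi_s\le H\qquad\text{for all $\pi$ and all $s\in\gS'$.}
\end{equation}
Then $H\ge1$. Rewards lie in $[0,1]$, so $v_\star(s)\le H$, and (\ref{eq:optimal}) gives $0\le q_\pi(s,a)\le H$.

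For $\eta\in(0,1)$, let $K_\eta$ be any number with $\sP(T^\pi_s\le K_\eta)\ge\eta$ for all $\pi$ and $s$. Then $H=K_\eta/\eta$ satisfies (\ref{eq:H}). Indeed, if $m:=\max_{\pi,s}\E T_s^\pi$, the Markov property at time $\lfloor K_\eta\rfloor$ gives $m\le K_\eta+(1-\eta)m$.

\subsection{Suboptimality Gaps}

Let $\Delta(\pi)$ be the least positive value of $\max_bq_\pi(s,b)-q_\pi(s,a)$ over all pairs $(s,a)$, or $\infty$ if there is none. Set $\Delta_\star:=\Delta(\pi^\star)$ and $\Delta:=\min_\pi\Delta(\pi)$. If $\Delta_\star=\infty$, then $v_\star=r_\pi+\rmQ_\pi v_\star$ for all $\pi$, so every policy is optimal. We leave this trivial case aside. Thus $A\ge2$ and $0<\Delta\le\Delta_\star\le H$.

\section{Finite Sample Analysis of MCES}

\subsection{Main Results}

Algorithm~\ref{alg:mces} is the variant of MCES proposed by \citet{cry2024}.

\begin{algorithm}[htbp]
\caption{Synchronous MCES with $L$ iterations and batch size $N$}
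\label{alg:mces}
\begin{algorithmic}[1]
\STATE Choose any policy $\pi_0$.
\FOR{$t=0,\dots,L-1$}
\STATE From each $(s,a)\in\gS'\times\gA$, run $N$ new independent episodes that follow $\pi_t$ after the first action. Let $\hat q_t(s,a)$ be their average return.
\STATE Let $\pi_{t+1}$ be any policy that is greedy for $\hat q_t$.
\ENDFOR
\STATE Return $\pi_L$.
\end{algorithmic}
\end{algorithm}

Its parameters are chosen as follows. Fix $\eta:=1-e^{-1}$ and $K:=K_\eta$, and for $\delta\in(0,1)$ put
\[
L_\star:=\left\lceil\frac{2K}{\eta}\log\frac{K}{\eta\Delta_\star}\right\rceil,
\qquad
N(\delta):=\left\lceil\frac{8K^2}{\Delta^2}\left(\log\frac{2SA}{1-(1-\delta)^{1/L_\star}}\right)^3\right\rceil .
\]
Since $\Delta_\star\le K/\eta$, we have $L_\star\ge1$ unless $\Delta_\star=K/\eta$. In that boundary case $N(\delta)$ would be undefined, and we read $L_\star$ as $1$.

\begin{theorem}[{\citealp[Theorem 1]{cry2024}}]\label{thm:main}
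Let $\delta\in(0,1)$. If Algorithm~\ref{alg:mces} is run with $L=L_\star$ and $N=N(\delta)$, then its output is an optimal policy with probability at least $1-\delta$.
\end{theorem}

The proof shows that smaller parameters are enough.

\begin{corollary}\label{cor:main}
For any $H$ satisfying (\ref{eq:H}), the conclusion of Theorem~\ref{thm:main} also holds with
\[
L=\max\left\{1,\left\lceil H\log\frac{H}{\Delta_\star}\right\rceil\right\},
\qquad
N=\left\lceil\frac{4H^2}{\Delta^2}\log\frac{SAL}{\delta}\right\rceil .
\]
For $H=K/\eta$ the algorithm then samples $SALN=\tilde{\gO}(SAK^3\Delta^{-2}\log\frac1\delta)$ episodes.
\end{corollary}

The probabilistic part of the argument consists of two lemmas, proved in Appendix~\ref{app:proofs}. The first bounds the moment generating function of a return in terms of its mean.

\begin{lemma}\label{lem:mgf}
For every policy $\pi$, pair $(s,a)$ and real $\lambda$ with $|\lambda|H<1$,
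\[
\E\exp\bigl(\lambda R^\pi_{s,a}\bigr)\le\frac{1-\lambda\bigl(H-q_\pi(s,a)\bigr)}{1-\lambda H}.
\]
\end{lemma}

A greedy update depends only on the order of the estimates, so we compare two actions directly. Applying Lemma~\ref{lem:mgf} with $\lambda$ to one action and with $-\lambda$ to the other gives the second lemma.

\begin{lemma}\label{lem:compare}
Suppose that $q_\pi(s,b)-q_\pi(s,a)\ge\Delta$. Let $\hat q(s,a)$ and $\hat q(s,b)$ be the averages of $N$ copies of $R^\pi_{s,a}$ and $N$ copies of $R^\pi_{s,b}$, all independent. Then
\[
\sP\bigl(\hat q(s,a)\ge\hat q(s,b)\bigr)\le\exp\left(-\frac{N\Delta^2}{4H^2}\right).
\]
\end{lemma}

The deterministic part counts the steps of exact policy iteration.

\begin{theorem}\label{thm:pi}
Let $L\ge\max\{1,H\log(H/\Delta_\star)\}$, and let $\pi_0,\dots,\pi_L$ be policies such that $\pi_{t+1}$ is greedy for $q_{\pi_t}$ for each $t<L$. Then $\pi_L$ is optimal.
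\end{theorem}

\begin{proof}
Let $\pi'$ be greedy for $q_\pi$, and put $u(s):=\max_aq_\pi(s,a)$. Since $v_\pi\le u$, we have $u=r_{\pi'}+\rmQ_{\pi'}v_\pi\le r_{\pi'}+\rmQ_{\pi'}u$. Iterating and using $\rmQ_{\pi'}^n\to0$ gives the policy improvement inequality
\begin{equation}\label{eq:improve}
v_{\pi'}(s)\ge\max_aq_\pi(s,a)\qquad\text{for all }s\in\gS'.
\end{equation}
In particular $v_{\pi_{t+1}}\ge r_{\pi^\star}+\rmQ_{\pi^\star}v_{\pi_t}$, that is,
\[
v_\star-v_{\pi_{t+1}}\le\rmQ_{\pi^\star}(v_\star-v_{\pi_t}).
\]
The vector $h(s):=\E T_s^{\pi^\star}$ satisfies $v_\star-v_{\pi_0}\le v_\star\le h$ and $\rmQ_{\pi^\star}h=h-\mathbf 1\le(1-1/H)h$. By induction, at every state $s$,
\[
v_\star(s)-v_{\pi_L}(s)\le(1-1/H)^Lh(s)<He^{-L/H}\le\Delta_\star .
\]
Hence $q_\star(s,\pi_L(s))\ge v_{\pi_L}(s)>v_\star(s)-\Delta_\star$. By the definition of $\Delta_\star$, the policy $\pi_L$ is greedy for $q_\star$. Now (\ref{eq:improve}) with $\pi=\pi^\star$ gives $v_{\pi_L}\ge v_\star$.
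\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $L$, $N$ and $\zeta\in(0,1)$ satisfy
\begin{equation}\label{eq:sufficient}
L\ge\max\left\{1,H\log\frac H{\Delta_\star}\right\}
\qquad\text{and}\qquad
N\ge\frac{4H^2}{\Delta^2}\log\frac{SA}{\zeta}.
\end{equation}
Condition on the history before iteration $t$, and fix a maximizer $b_s$ of $q_{\pi_t}(s,\cdot)$ for each $s$. If $\pi_{t+1}$ is not greedy for $q_{\pi_t}$, then some pair $(s,a)$ with $q_{\pi_t}(s,b_s)-q_{\pi_t}(s,a)\ge\Delta$ has $\hat q_t(s,a)\ge\hat q_t(s,b_s)$. By Lemma~\ref{lem:compare} and a union bound, this has conditional probability at most $SA\exp(-N\Delta^2/4H^2)\le\zeta$. So with probability at least $(1-\zeta)^L$, all $L$ updates are steps of exact policy iteration, and then $\pi_L$ is optimal by Theorem~\ref{thm:pi}.

Now take $H=K/\eta$ and $\zeta=1-(1-\delta)^{1/L_\star}$, so that $(1-\zeta)^{L_\star}=1-\delta$. By its definition, $L_\star$ satisfies the first condition in (\ref{eq:sufficient}). For the second, put $\ell:=\log(2SA/\zeta)$. From $\ell\ge\log4>1.3$ and $\eta>0.6$ we get $2\eta^2\ell^2>1$, and therefore
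\[
N(\delta)\ge\frac{8\eta^2H^2}{\Delta^2}\,\ell^3\ge\frac{4H^2}{\Delta^2}\,\ell\ge\frac{4H^2}{\Delta^2}\log\frac{SA}\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
These parameters satisfy (\ref{eq:sufficient}) with $\zeta=\delta/L$, and $(1-\delta/L)^L\ge1-\delta$.
\end{proof}

\subsection{Comparison with the Original Proof}

To control the sampling error, \citet{cry2024} bound the powers of $\rmQ_\pi$, deduce a subexponential tail for the episode length, and apply Hoeffding's inequality below a cutoff $T_0$ (their Lemmas 1--3). They then tune $T_0$ against two error terms. Here Lemma~\ref{lem:mgf} comes straight from the Bellman equation, and Markov's inequality turns it into a single error term.

Avoiding the cutoff also closes a gap. The proof of their Lemma 3 accounts for the probability that one episode is longer than $T_0$, whereas Hoeffding's inequality needs all $N$ returns to be bounded. Restricting to short episodes also shifts the mean. The direct repair, a union bound over the episodes, requires $T_0\ge K\log N$ and so introduces powers of $\log(K/\Delta)$ that $N(\delta)$ does not contain. In addition, their final calculation has $4SA$ inside the logarithm where $N(\delta)$ has $2SA$. The proof above shows that the theorem is nevertheless true with the stated constants.

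To count iterations, they quote two results from \citet{bertsekas2012}: the contraction property of the Bellman operator in a weighted norm, and the resulting rate for policy iteration. The weights come from an auxiliary MDP, and a resolvent estimate separates suboptimal policies from $v_\star$ in that norm. The proof of Theorem~\ref{thm:pi} needs none of these. Working coordinatewise also saves the factor $2$ in their iteration count.

Finally, Corollary~\ref{cor:main} covers every quantile level $\eta\in(0,1)$ by taking $H=K_\eta/\eta$. It covers finite-horizon problems by including the time in the state and taking $H$ to be the horizon. \citet{cry2024} suggested that more elaborate sampling and stopping rules could improve the dependence on $\delta$. The corollary obtains $\log\frac1\delta$ just by reducing the batch size.

\section{Conclusion}

We have proved the finite sample guarantee for synchronous MCES from a bound on expected episode lengths. This one bound controls both the chance of misranking two actions and the number of policy updates.

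The assumptions are those of the original theorem: all policies are proper, and setting $L$ and $N$ requires knowledge of $K$ (or $H$), $\Delta$ and $\Delta_\star$. Lemma~\ref{lem:compare} uses the independence of the batches drawn for different actions. We have not treated the first-visit variant mentioned in a remark of \citet{cry2024}, in which one episode contributes to several estimates.

\appendix
\section{Proofs of Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mgf}}

\begin{proof}
The affine function $f(x):=1-\lambda(H-x)$ is positive on $[0,H]$. On this interval $e^{-\lambda x}f(x)$ has derivative $\lambda^2(H-x)e^{-\lambda x}\ge0$, so
\begin{equation}\label{eq:scalar}
e^{\lambda r}f(x-r)\le f(x)\qquad\text{whenever }0\le r\le x\le H.
\end{equation}
Let $(s_t,a_t)$ be the episode that starts from $(s,a)$ and then follows $\pi$, and let $\gF_t$ be its history through time $t$. Put $r_t:=r(s_t,a_t)$ and $X_t:=q_\pi(s_t,a_t)$, both taken to be zero once $s_t=\tilde s$. By (\ref{eq:bellman}) we have $0\le r_t\le X_t\le H$ and $\E[X_{t+1}\mid\gF_t]=X_t-r_t$. Define
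\[
M_t:=e^{\lambda(r_0+\dots+r_{t-1})}f(X_t)>0 .
\]
Since $f$ is affine, (\ref{eq:scalar}) gives
\[
\E[M_{t+1}\mid\gF_t]=e^{\lambda(r_0+\dots+r_{t-1})}\,e^{\lambda r_t}f(X_t-r_t)\le M_t .
\]
Thus $\E M_t\le M_0=f(q_\pi(s,a))$ for all $t$. The episode ends almost surely, and from then on $M_t=f(0)\exp(\lambda R^\pi_{s,a})$. Fatou's lemma yields $f(0)\,\E\exp(\lambda R^\pi_{s,a})\le f(q_\pi(s,a))$, which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
Put $x:=H-q_\pi(s,a)$ and $y:=H-q_\pi(s,b)$, so that $x,y\ge0$ and $x-y\ge\Delta$. Take $\lambda:=\Delta/(2H^2)$ and $c:=\Delta^2/(4H^2)$. Then $\lambda\Delta=2c$ and $\lambda^2H^2=c\le1/4$. For independent returns $R^\pi_{s,a}$ and $R^\pi_{s,b}$, Lemma~\ref{lem:mgf} gives
\[
\E\, e^{\lambda(R^\pi_{s,a}-R^\pi_{s,b})}
\le\frac{(1-\lambda x)(1+\lambda y)}{(1-\lambda H)(1+\lambda H)}
\le\frac{1-\lambda\Delta}{1-\lambda^2H^2}
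=\frac{1-2c}{1-c}\le1-c .
\]
By Markov's inequality and independence,
\[
\sP\bigl(\hat q(s,a)\ge\hat q(s,b)\bigr)\le\E\, e^{\lambda N(\hat q(s,a)-\hat q(s,b))}\le(1-c)^N\le e^{-Nc}.\qedhere
\]
\end{proof}

\end{document}
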